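\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\KH}{\mathcal{K}_p(H_G)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ty}[1]{\mathsf{#1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\subdeg}{subdeg}
\DeclareMathOperator{\pred}{pred}

\title{On the Diameter Distortion of the Clique Representation\\ of Clash-free Timetables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timeslot availability can be encoded by adding a clique of timeslots to the
conflict graph. This preserves connectedness under Kempe-exchanges, but it
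creates shortcuts. M\"uhlenthaler and Wanka stated that, for $n$ events, it
shrinks the diameter of the search space by a factor of at most
$\lfloor(n-1)/2\rfloor$. We determine the worst-case factor asymptotically. Over
instances with a connected search space and $p\le n$ timeslots, it is
$(1/4+o(1))n$ for $p=3$ and $(1/3+o(1))n$ for $p\ge4$. The lower bounds come from
explicit instances. The upper bounds rest on a general fact: any three successive
reassignments of events between two timeslots can be simulated by $n$
Kempe-exchanges, and so can any four that involve only three timeslots in total.
We also show that the heuristic of M\"uhlenthaler and Wanka for the subdegeneracy
is always optimal, which settles their question about its complexity.
\end{abstract}

\section{Introduction}

Many timetabling algorithms improve a clash-free timetable by Kempe-exchanges,
which swap a connected group of events between two timeslots. The timetables and
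the exchanges between them form a reconfiguration graph. Its connectedness
decides whether an optimum can always be reached, and its diameter measures how
many exchanges this may take. Las Vergnas and Meyniel~\cite{LM} showed that the
graph is connected if there are more timeslots than the degeneracy of the
conflict graph.

If some timeslots are unavailable for some events, then timetables are list
colorings. M\"uhlenthaler and Wanka~\cite{MW} analyze this setting by adding a
clique with one vertex per timeslot to the conflict graph $G$. They show that the
Kempe graph of the enlarged graph $H_G$ is connected exactly when the actual
search space is. Their Theorem~3 states that the diameter of the actual search
space is larger by a factor of at most $\lfloor(n-1)/2\rfloor$, where $n$ is the
number of events. No lower bound is given there. The factor matters because it is
the price of transferring a diameter bound from colorings to list colorings by
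this reduction.

Later work has bounded Kempe distances in several graph classes~\cite{BHI,BDL}
and has studied Kempe-exchanges on list colorings directly~\cite{BDL,CM}.
Swapping many components of one color pair at once is the move of the
Wang--Swendsen--Koteck\'y algorithm~\cite{WSK}. Such moves also correspond to
quadratic binomials in~\cite{OT}, where they are decomposed into single exchanges
without counting. We know of no improvement of the factor from~\cite{MW}, and of
no earlier proof that it must be unbounded.

We show that the factor can be lowered to $n/3+O(\log n)$, and to
$n/4+O(\log n)$ for three timeslots. We then construct instances, for every
number of timeslots between $3$ and $n$, which show that neither leading constant
can be improved. One exchange in $H_G$ may stand for as many as $n$ actual
exchanges. The reason for the constants is that three consecutive exchanges, or
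four if there are three timeslots, still cost no more than $n$ in total.

We also determine the limit of a second result of~\cite{MW}. That paper certifies
connectedness by a parameter called subdegeneracy, estimates it with a heuristic,
and leaves its complexity open. A short lower-bound argument shows that the
heuristic is exact, so a better algorithm for this parameter cannot certify any
further instance.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:diameter}
contains the upper bounds and the matching instances, and
Section~\ref{sec:subdeg} deals with the subdegeneracy.

\section{Background}\label{sec:background}

\subsection{Timetables and the Clique Representation}

An \emph{instance} consists of a graph $G$ on $n$ events and lists
$L(v)\subseteq\{1,\dots,p\}$ of available timeslots, also called colors. As
in~\cite{MW}, rooms are ignored. A \emph{timetable} is a proper coloring $c$ of
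$G$ with $c(v)\in L(v)$ for all $v$. An \emph{$\{i,j\}$-component} is a connected
component of the subgraph induced by the colors $i$ and $j$, and a
\emph{Kempe-exchange} swaps $i$ and $j$ on one such component. The component is
\emph{admissible} if all its lists contain $i$ and $j$. The \emph{search space}
$\R=\R(G,L)$ has the timetables as nodes and the exchanges on admissible
components as edges. It is denoted by $\mathcal K_p(G)[C_\pi]$ in~\cite{MW}.

The graph $H_G$ arises from $G$ by adding a clique $v_1,\dots,v_p$ and joining
$v_i$ to every event $v$ with $i\notin L(v)$. The graph $\KH$ has the proper
$p$-colorings of $H_G$ as nodes and all Kempe-exchanges as edges. It is connected
if and only if $\R$ is connected~\cite[Theorem~2]{MW}.

\begin{definition}[Distortion]
For $p\ge3$, let $\rho(n,p)$ be the maximum of $\diam\R/\diam\KH$ over all
instances with $n$ events and $p$ timeslots whose search space is nonempty and
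connected. Further, let $r(3)=4$, and let $r(p)=3$ for $p\ge4$.
\end{definition}

\subsection{Parallel Exchanges}

Two timetables differ by a \emph{parallel exchange} with pair $P=\{i,j\}$ if every
vertex on which they differ changes from $i$ to $j$ or from $j$ to $i$. These
vertices are said to \emph{move}; there may be none. If a vertex moves, then so
does each neighbor with a color in $P$. Hence the moving vertices form a union of
admissible components, which can be swapped one at a time. The parallel exchange
that swaps all admissible $P$-components is called \emph{global}.

For a coloring $c$ of $H_G$, let $\varphi(c)$ be the timetable obtained by
renaming the colors so that each $v_i$ has color $i$, and restricting to $G$. The
following observation is essentially~\cite[Proposition~2]{MW}.

\begin{proposition}\label{prop:projection}
The map $\varphi$ sends each edge of $\KH$ to an edge of $\R$ or to a global
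exchange. Conversely, each edge of $\R$ and each global exchange at $\varphi(c)$
is the image of a Kempe-exchange at $c$.
\end{proposition}
\begin{proof}
We may assume $c(v_i)=i$ for all $i$. An event $v$ of color $i$ is adjacent to
$v_j$ exactly if $j\notin L(v)$. So the $\{i,j\}$-components of $H_G$ are the
admissible ones of $G$ and one more, which contains $v_i$ and $v_j$. Swapping the
latter and then renaming the colors amounts to swapping all the former.
\end{proof}

A \emph{run} of length $k$ is a sequence of timetables $c_0,\dots,c_k$ with pairs
$P_1,\dots,P_k$ such that \emph{step} $t$, from $c_{t-1}$ to $c_t$, is a parallel
exchange with pair $P_t$. The \emph{trajectory} of a vertex $v$ is the word
$c_0(v)\cdots c_k(v)$. A \emph{block} is a component swapped in some step, where
blocks of different steps count as different. The distance of $c_0$ and $c_k$ in
$\R$ is at most the number of blocks.

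\section{The Diameter of the Search Space}\label{sec:diameter}

The proof of~\cite[Theorem~3]{MW} allows $\lfloor(n-1)/2\rfloor$ components per
global exchange. Since components can be single vertices, there may in fact be
$n$. We therefore do not use that theorem, and account for several steps at once
instead.

\subsection{Simulating parallel exchanges}

\begin{theorem}\label{thm:four}
If a run has length at most four and its pairs contain at most three colors in
total, then its ends have distance at most $n$ in $\R$.
\end{theorem}
\begin{proof}
By merging consecutive steps with equal pairs and appending steps without moves,
we may assume that the length is four and that consecutive pairs differ. Rename
the colors so that $P_2=\{2,3\}$ and $P_3=\{1,3\}$. \emph{Mirroring} a run, that
is, reversing it and interchanging the colors $1$ and $2$, preserves this form. Up
to mirroring, $(P_1,P_4)$ is one of the three choices in Table~\ref{tab:types}.

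Take a counterexample with $n$ minimum and, subject to this, with as few moves as
possible. It has two properties.
\begin{itemize}
\item[(M1)] The last color of each vertex occurs in the trajectory of some
neighbor. The same holds for its first color.
\item[(M2)] No run with the same pairs and the same ends has fewer moves.
\end{itemize}
Only (M1) needs a proof. Suppose that the last color $i$ of $v$ never occurs on a
neighbor. Give $v$ the color $i$ at the start, using at most one exchange. Then
delete $v$ and remove $i$ from the lists of its neighbors. By minimality, $n-1$
exchanges suffice in the smaller instance. They remain valid in $G$, because an
admissible component whose pair contains $i$ contains no neighbor of $v$. This is
a contradiction. For the first color, reverse the run. By (M1), every vertex moves
and has a neighbor.

We now use the deficiency method of matching theory~\cite{Ore}. For a family $\A$
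of blocks, let $V(\A)$ be the set of vertices they cover, and let
$\df(\A)=|\A|-|V(\A)|$. The family $\B$ of all blocks has $\df(\B)>0$, as the run
is a counterexample. Among the families of maximum deficiency, choose $\A$ minimal
under inclusion, and put $W=V(\A)\ne\emptyset$. Then
\begin{equation}\label{eq:surplus}
\text{every nonempty $U\subseteq W$ meets at least $|U|+1$ blocks of $\A$.}
\end{equation}
Otherwise, removing the blocks that meet $U$ would not decrease the deficiency.

Let $T(v)$ be the set of steps in which $v$ lies in a block of $\A$, so that
$T(v)=\emptyset$ exactly if $v\notin W$. We use the following rules throughout.
The first and third follow from~\eqref{eq:surplus}, and the second holds because
adjacent vertices moving in the same step lie in the same block.
\begin{itemize}
\item[(T1)] If $v\in W$, then $|T(v)|\ge2$. In particular, a vertex that moves
only once is not in $W$.
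\item[(T2)] If $u,v$ are adjacent and both move in step $t$, then $t\in T(u)$ if
and only if $t\in T(v)$.
\item[(T3)] No adjacent $u,v$ satisfy $T(u)=T(v)$ and $|T(u)|=2$.
\end{itemize}

In each case there are $21$ trajectories: three with no move, eight with one move,
and ten others, which we call \emph{types}. Trajectories of adjacent vertices
differ in every position. This determines the possible neighbors in
Table~\ref{tab:types}. Whenever we replace a trajectory below, the new one has the
same ends and uses no new color, so the lists are respected.

\begin{table}[t]
\centering
\caption{The types and their possible neighbors. A prime denotes the mirror image.
The rows of primed types are obtained by mirroring.\label{tab:types}}
\small
\begin{tabular}{@{}llll@{}}
\toprule
type & moves in steps & possible neighbors & mirror image\\
\midrule
\multicolumn{4}{@{}l}{\emph{Case 1: $P_1=P_4=\{1,2\}$}}\\
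$\ty a=21133$ & 1, 3 & $\ty a',\ty b,\ty d,\ty e,\ty h$, 12222, 33222, 33311 & $\ty a'=33221$\\
$\ty b=12221$ & 1, 4 & $\ty a,\ty b',\ty d$ & $\ty b'=21112$\\
$\ty d=33312$ & 3, 4 & $\ty a,\ty b$, 11133, 22221 & $\ty d'=12333$\\
$\ty e=12311$ & 1, 2, 3 & $\ty a$, 33222 & $\ty e'=22312$\\
$\ty g=22311$ & 2, 3 & 11133, 33222 & $\ty g$\\
$\ty h=12312$ & 1, 2, 3, 4 & $\ty a,\ty a'$ & $\ty h$\\
\midrule
\multicolumn{4}{@{}l}{\emph{Case 2: $P_1=\{1,3\}$, $P_4=\{1,2\}$}}\\
$\ty a=31133$ & 1, 3 & $\ty e,\ty f,\ty g,\ty h,\ty m,\ty q$, 22221\\
$\ty b=31112$ & 1, 4 & $\ty f$, 13333, 22221, 22333\\
$\ty d=33221$ & 2, 4 & $\ty h$, 11112, 11133, 22333\\
$\ty e=13222$ & 1, 2 & $\ty a,\ty g$, 22333, 31111\\
$\ty f=13221$ & 1, 2, 4 & $\ty a,\ty b,\ty h$, 22333\\
$\ty g=22311$ & 2, 3 & $\ty a,\ty e$, 11133, 33222\\
$\ty h=22312$ & 2, 3, 4 & $\ty a,\ty d,\ty f$, 11133\\
$\ty k=33312$ & 3, 4 & 11133, 22221\\
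$\ty m=13311$ & 1, 3 & $\ty a$\\
$\ty q=13312$ & 1, 3, 4 & $\ty a$, 22221\\
\midrule
\multicolumn{4}{@{}l}{\emph{Case 3: $P_1=\{1,3\}$, $P_4=\{2,3\}$}}\\
$\ty a=31132$ & 1, 3, 4 & $\ty a',\ty d,\ty g$, 22223 & $\ty a'=13223$\\
$\ty b=31133$ & 1, 3 & $\ty d,\ty e',\ty g$ & $\ty b'=33223$\\
$\ty d=13311$ & 1, 3 & $\ty a,\ty b$, 22223 & $\ty d'=22332$\\
$\ty e=11132$ & 3, 4 & $\ty b',\ty g$, 22223, 33311 & $\ty e'=13222$\\
$\ty g=22311$ & 2, 3 & $\ty a,\ty a',\ty b,\ty b',\ty e,\ty e'$, 11133, 33222 & $\ty g$\\
$\ty h=13332$ & 1, 4 & 22223, 31111 & $\ty h$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\emph{Case 1.}
Type $\ty g$ does not occur in $W$, by (T1) and (T2). Suppose $v\in W$ has type
$\ty e$. It has a neighbor $33222$, since otherwise replacing its trajectory by
$12221$ contradicts (M2). Thus $T(v)=\{1,3\}$. By (M1) it also has a neighbor of
type $\ty a$, contrary to (T2) and (T3). So $\ty e$, and likewise $\ty e'$, does
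not occur in $W$.

Let $U$ consist of the vertices of $W$ of types $\ty a,\ty b,\ty d$, and the
vertices $v$ of type $\ty h$ with $T(v)\cap\{1,3\}\ne\emptyset$. After mirroring if
necessary, $U$ is nonempty. On $U$, replace
\[
\ty a\mapsto22333,\qquad \ty b\mapsto11111,\qquad
\ty d\mapsto33222,\qquad \ty h\mapsto11112.
\]
The edges inside $U$ have the forms $\ty{ab},\ty{ad},\ty{ah},\ty{bd}$. By
(T1)--(T3), an edge leaving $U$ goes from $\ty a$ to $33222$ or $\ty a'$, or from
$\ty h$ to $\ty a'$. All these edges stay properly colored, which contradicts
(M2).

\medskip\noindent\emph{Case 2.}
Types $\ty k$ and $\ty m$ do not occur in $W$, by (T1)--(T3). A vertex $v\in W$ of
type $\ty q$ has a neighbor $22221$ by (M1), so $T(v)=\{1,3\}$. Then it has no
neighbor of type $\ty a$, and replacing its trajectory by $11112$ contradicts
(M2). So $\ty q$ does not occur in $W$ either. On all of $W$, replace
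\[
\ty a\mapsto33333,\quad \ty b\mapsto33222,\quad \ty d\mapsto33311,\quad
\ty e\mapsto11112,\quad \ty g\mapsto22221,\quad \ty h\mapsto22222.
\]
A vertex $v\in W$ of type $\ty f$ receives $11111$ if $1\in T(v)$, and $13311$
otherwise.

The edges inside $W$ have the forms
$\ty{ae},\ty{af},\ty{ag},\ty{ah},\ty{bf},\ty{dh},\ty{eg},\ty{fh}$. On an edge
$\ty{af}$ or $\ty{bf}$, the end of type $\ty f$ receives $11111$ by (T2). By (T1)
and (T2), an edge leaving $W$ goes
\begin{itemize}
\item from $\ty a$ to $22221$, from $\ty b$ to $22333$, or from $\ty d$ to $11133$;
\item from $\ty h$ to $11133$ or to $\ty a$;
\item from a vertex $v$ of type $\ty f$ with $1\in T(v)$ to $22333$; or
\item from a vertex $v$ of type $\ty f$ with $1\notin T(v)$ to $\ty a$.
\end{itemize}
Again all these edges stay properly colored, which contradicts (M2).

\medskip\noindent\emph{Case 3.}
By (T1)--(T3), type $\ty h$ does not occur in $W$, and no edge $\ty{bd}$ or
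$\ty b'\ty d'$ meets $W$. Consider the subgraph induced by the types $\ty a$ and
$\ty a'$, and let $Q$ be a component of it that meets $W$. It lies in a single
block of step~1 and in a single block of step~4. By (T1), one of these is in $\A$,
so $Q\subseteq W$. Each vertex of $Q$ has just one further move, so $Q$ meets at
most $|Q|+2$ blocks.

Let $N$ be the set of neighbors of $Q$ of types $\ty d$ and $\ty d'$. Then
$N\subseteq W$, and every block meeting $N$ meets $Q$.
Applying~\eqref{eq:surplus} to $Q\cup N$ gives
\begin{equation}\label{eq:one}
|N|+|\{\text{blocks outside $\A$ that meet $Q$}\}|\le1.
\end{equation}
If all neighbors of $Q$ outside $Q$ had type $\ty g$, then replacing
$\ty a\mapsto33222$ and $\ty a'\mapsto11133$ on $Q$ would contradict (M2). So $Q$
has a neighbor $\ty d$, $22223$, $\ty d'$ or $31111$. A neighbor $22223$ puts the
block of $Q$ in step~4 outside $\A$, and a neighbor $31111$ does the same for
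step~1. By~\eqref{eq:one}, exactly one of these four kinds of neighbors occurs.
Call $Q$ and its vertices \emph{late} for the first two kinds and \emph{early} for
the other two. A late $Q$ contains an $\ty a$, and an early $Q$ contains an
$\ty a'$.

The remaining vertices of $W$ move twice, so both their blocks are in $\A$.
Together with~\eqref{eq:one}, this shows that a block outside $\A$ can meet $W$
only in early vertices, if it belongs to step~1, or in late vertices, if it belongs
to step~4. Consequently, an edge leaving $W$ goes from $\ty d$ or a late $\ty a$ to
$22223$, or from $\ty d'$ or an early $\ty a'$ to $31111$.

Insert a new step with pair $\{1,2\}$ between steps 2 and 3. The vertices outside
$W$ keep their moves and do not move in the new step. On $W$, use the trajectories
\[
\begin{array}{llll}
\text{early }\ty a\mapsto311222, & \text{early }\ty a'\mapsto133333, &
\ty d'\mapsto222222, & \ty e,\ty e'\mapsto111222,\\
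\text{late }\ty a\mapsto333332, & \text{late }\ty a'\mapsto111223, &
\ty d\mapsto111111, & \ty g\mapsto222111,
\end{array}
\]
and $\ty b,\ty b'\mapsto333333$. The edges inside $W$ are edges $\ty a\ty a'$
within one $Q$, edges $\ty{ad}$ with $\ty a$ late, edges $\ty a'\ty d'$ with
$\ty a'$ early, edges $\ty b\ty e'$ and $\ty b'\ty e$, and the edges at $\ty g$
listed in the table. They stay properly colored, as do the edges leaving $W$. So we
have a run of length five with the same ends.

We count its blocks. In the four old steps, the only moves on $W$ are now those of
the early vertices in step~1 and of the late vertices in step~4. Hence the blocks
of $\B\setminus\A$ are still blocks. Every other block either belongs to step~1 and
contains an early $\ty a'$, or belongs to step~4 and contains a late $\ty a$, or
belongs to the new step. No early $\ty a'$ and no late $\ty a$ moves in the new
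step. So these other blocks have distinct representatives in $W$, and the number of
blocks is at most
\[
|\B|-|\A|+|W|=|\B|-\df(\A)\le|\B|-\df(\B)=n.
\]
This is the final contradiction.
\end{proof}

For three steps, the restriction on the colors can be dropped.

\begin{theorem}\label{thm:three}
The ends of any run of length at most three have distance at most $n$ in $\R$.
\end{theorem}
\begin{proof}
Take a counterexample with $n$ minimum and then with minimum length $k$. Property
(M1) holds as before. Suppose that a color $i\in P_1$ lies in no later pair, and
let $Z$ be the set of vertices that move to $i$ in step~1. A block of step~1 that
misses $Z$ is a single vertex leaving $i$. None of its neighbors ever has color
$i$, contrary to (M1). Thus step~1 costs at most $|Z|$ exchanges, and $Z$ does not
move afterwards. Delete $Z$ and remove $i$ from the lists of its neighbors. By
minimality the remaining steps cost at most $n-|Z|$ exchanges, a contradiction.

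So $P_1$ is covered by the later pairs and, by reversal, $P_k$ is covered by the
earlier ones. Then either at most three colors occur in the pairs, and
Theorem~\ref{thm:four} applies, or $k=3$ and $P_1=P_3$ is disjoint from $P_2$. In
the latter case steps 1 and 2 commute. We can then merge two steps, contrary to the
choice of $k$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $p\ge3$ and $r=r(p)$. If $\R$ is nonempty and connected and $D=\diam\KH$, then
$\diam\R\le n\lceil D/r\rceil$. Moreover, $\rho(n,p)\le n/r+8\log_2n+4$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:projection}, any two timetables are joined by a run of
length at most $D$. Cutting it into pieces of length at most $r$ proves the first
claim. Hence $\diam\R/D\le n/r+n/D$, and it remains to bound $n/D$ when
$\diam\R/D>n/r$.

An exchange acts on the colors of the clique by at most one transposition, so
$D\ge p-1$. If $p>n$, this gives $n/D\le1$. Now let $p\le n$, and let $s$ be the
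largest number of admissible components of one pair in any timetable. Then
$\diam\R\le sD$, so $s>n/r$. The graph $\KH$ has at least $2^s$ nodes and maximum
degree at most $(n+p)(p-1)<2n^2$. Therefore $2^s\le(2n^2)^D$, which gives
$n/D<r\log_2(2n^2)\le8\log_2n+4$.
\end{proof}

\subsection{Instances of maximum distortion}

We build a small core that must pass through a long sequence of states. After every
$r-1$ exchanges in the core, almost all events have to change their timeslot. They
must do so one by one in $\R$, whereas a single exchange suffices in $\KH$.
Sequencing moves by small lists goes back to Bonsma and Cereceda~\cite{BC}. The
observation behind the next proposition is also used in~\cite[Example~1]{CM}.

\begin{proposition}\label{prop:product}
Let $V(G)$ be partitioned so that $|L(u)\cap L(v)|\le1$ for every edge $uv$ between
different parts. Then $\R$ is the subgraph of the Cartesian product of the search
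spaces of the parts that is induced by the proper colorings of $G$.
\end{proposition}
\begin{proof}
An admissible component contains no edge between parts, so it lies in one part.
Conversely, two timetables that differ by an exchange within one part differ by a
parallel exchange with a single block.
\end{proof}

Put $\ell=r(p)-1$. We first define a gadget called a \emph{$1$-pulse}. Each vertex
is given by the word of its colors in the states $0,\dots,\ell$, and its list
consists of the colors in that word.
\begin{itemize}
\item For $p\ge4$, it is a triangle with $z=314$, $s=133$, $t=441$. The
\emph{$2$-pulse} is obtained by interchanging the colors $1\leftrightarrow2$ and
$3\leftrightarrow4$.
\item For $p=3$, it consists of a triangle with $u=3122$, $s=1333$, $s'=2211$, a
triangle with $v=2213$, $t'=1122$, $t=3331$, two vertices $w=1331$ and $z=3113$,
and the further edges $s't'$, $wu$, $wv$, $wz$. The \emph{$2$-pulse} is obtained by
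interchanging $1\leftrightarrow2$.
\end{itemize}
Each triangle has exactly three list colorings. For $p=3$, the edge $s't'$ leaves
four combinations, and each of them determines $w$ and $z$. So the listed states
are all the timetables of a pulse. Consecutive states differ by one exchange, while
the differences between any other two states involve three colors. Thus the search
space of an $i$-pulse is a path of length $\ell$, and:
\begin{itemize}
\item[(P1)] The lists of $s$, $t$ and $z$ meet $\{1,2\}$ only in $i$.
\item[(P2)] The color $i$ is on $s$ exactly in the first state, on $t$ exactly in
the last state, and on $z$ exactly in the \emph{inner} states $1,\dots,\ell-1$.
\item[(P3)] Neither the first nor the last exchange has the pair $\{1,2\}$.
\end{itemize}

\begin{theorem}\label{thm:main}
For $3\le p\le n$, with absolute implied constants,
\[
\frac n{r(p)}-O(n^{2/3})\;\le\;\rho(n,p)\;\le\;\frac n{r(p)}+O(\log n).
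\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, let $n$ be large
and let $M$ be the least even integer with $M\ge n^{2/3}$. We apply
Proposition~\ref{prop:product} throughout, with each pulse and each additional
vertex as a part. The ends of every edge added below have exactly one common color
in their lists.

\emph{Chains.} Take $M$ pulses, alternately $1$-pulses and $2$-pulses, beginning
with a $1$-pulse. Join the vertex $t_j$ of the $j$th pulse to the vertex $s_{j+1}$
of the next. Their common color is the one that $t_j$ has before its last state and
$s_{j+1}$ has after its first. So a pulse can be out of its first state only if its
predecessor is in its last. The search space of this \emph{chain} is a path of
length $\ell M$.

\emph{The fast chain.} We have $L(s_1)=\{1,3\}$ and $L(t_M)=\{2,3\}$. Extend a
chain by paths $x\,x'\,s_1$ and $t_M\,y'\,y$, where
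\[
L(x)=L(y)=\{1,2\},\qquad L(x')=\{2,3\},\qquad L(y')=\{1,3\}.
\]
The search space is now a path of length $\ell M+4$. It begins with the moves
$x\colon2\to1$ and $x'\colon3\to2$, and it ends with $y'\colon1\to3$ and
$y\colon2\to1$. Thus $x$ has color $2$ only in the first state, and $y$ has color
$1$ only in the last.

\emph{The core.} Add a second, \emph{slow} chain. Join the vertices $z$ of its
$1$-pulses to $x$, and those of its $2$-pulses to $y$. By (P2), an inner state of a
slow $1$-pulse forces the fast chain into its first state, and an inner state of a
slow $2$-pulse forces it into its last. The other $M+1$ states of the slow chain
are pairwise nonadjacent and impose no restriction. So the search space of the
core is a path $\Pi$ that traverses the fast chain $M+1$ times, in alternating
directions. Its length is
\[
\Lambda=(M+1)(\ell M+4)+\ell M.
\]

\emph{The crowd.} The core has at most $16M+4$ vertices. Fill it up to $n$ vertices
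with an independent set of $m=n-O(M)$ events, the \emph{crowd}. Each has the list
$\{1,2\}$ and is joined to all vertices $z$ of the fast chain. In an inner state of
a fast $i$-pulse, the whole crowd must have color $3-i$. In all other states of the
core, each crowd vertex can be recolored freely. There is such a state before and
after every pulse, so $\R$ is connected.

\emph{The diameter of $\R$.} Consider a path in $\R$ along which the core goes from
one end of $\Pi$ to the other. The first visits to the states of $\Pi$ occur in
their order on $\Pi$. Each of the $M+1$ traversals passes $M$ pulses of alternating
kinds, so it forces every crowd vertex to change color at least $M-1$ times. By
Proposition~\ref{prop:product}, every such change is a separate exchange. Hence
\[
\diam\R\ge m(M^2-1).
\]

\emph{The diameter of $\KH$.} Let $c,c'$ be colorings of $H_G$. Starting from
$\varphi(c)$, make the crowd monochromatic with at most $m$ exchanges. Then move
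the core along $\Pi$ to its state in $\varphi(c')$. Whenever the core is about to
enter the inner states of a fast pulse and the crowd has the wrong color, apply the
global exchange with pair $\{1,2\}$. At such a state, each incident edge of $\Pi$
is the first or last exchange of a pulse, or a move of $x'$ or $y'$. By (P3), none
has the pair $\{1,2\}$. So the global exchange recolors exactly the crowd. This
happens at most $M(M+1)$ times. Finally, at most $m$ exchanges give the crowd its
colors in $\varphi(c')$.

By Proposition~\ref{prop:projection}, this sequence lifts to a path in $\KH$ from
$c$ to a coloring that differs from $c'$ only in the names of the colors. At most
four color classes contain events. Give each its final name by one transposition of
colors, which costs at most $n+1$ exchanges. The other classes are single clique
vertices, and at most $p$ exchanges sort them. Altogether,
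\[
\diam\KH\le\Lambda+M(M+1)+2m+4(n+1)+p=r(p)M^2+O(n).
\]
The quotient of the two bounds is $n/r(p)-O(n^{2/3})$.
\end{proof}

\begin{remark}
The lengths in Theorems~\ref{thm:four} and~\ref{thm:three} cannot be increased.
Join a crowd to the vertex $z$ of a single $1$-pulse, and let the crowd have color
$1$ both before and after the pulse. These two timetables are joined by a run of
length $r(p)+1$, but their distance is at least $2(n-8)$.
\end{remark}

\section{The Subdegeneracy}\label{sec:subdeg}

Let $G$ be any graph, let $F\subsetneq V(G)$, and put $\overline F=V(G)\setminus F$.
Call a vertex ordering \emph{valid} if every $v\in\overline F$ that has an earlier
neighbor in $\overline F$ comes after all its neighbors in $F$. Write
$\pred(v,\sigma)$ for the number of neighbors before $v$ in the ordering $\sigma$.
The subdegeneracy of~\cite{MW} is
\[
\subdeg(F,G)=\min_{\sigma\text{ valid}}\ \max_{v\in\overline F}\ \pred(v,\sigma).
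\]
By~\cite[Corollary~2]{MW}, the search space is connected if $p>\subdeg(F,H_G)$,
where $F$ consists of the clique and of events whose colors it determines.

The heuristic of~\cite{MW} repeatedly deletes a vertex of $\overline F$ whose
current degree is smallest. Let $u_q,\dots,u_1$ be the vertices in the order of
deletion, and let $k$ be largest such that $\{u_1,\dots,u_k\}$ is independent. The
output is the valid ordering $u_1,\dots,u_k,F,u_{k+1},\dots,u_q$. The next theorem
refines the max-min formula of~\cite[Theorem~5]{MW}, which covers only orderings
that begin with $F$.

\begin{theorem}\label{thm:subdeg}
The heuristic always returns an optimal ordering, and
\[
\subdeg(F,G)=\max_{U}\ \min_{v\in U}\ d_{G[F\cup U]}(v),
\]
where $U$ ranges over the subsets of $\overline F$ that span an edge, and an empty
maximum is $0$. In particular, the subdegeneracy can be computed in linear time.
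\end{theorem}
\begin{proof}
Denote the right-hand side by $\mu$. Let $\sigma$ be valid and let $U$ span an
edge. Among the vertices of $U$ with a neighbor in $U$, let $v$ be the last. All
its neighbors in $U$ precede it. There is at least one, so all its neighbors in $F$
precede it too. Thus $\pred(v,\sigma)\ge d_{G[F\cup U]}(v)$, and
$\subdeg(F,G)\ge\mu$ follows.

Now let $\sigma$ be the output of the heuristic. For $i\le k$ we have
$\pred(u_i,\sigma)=0$. For $i>k$, the set $U=\{u_1,\dots,u_i\}$ spans an edge, and
the choice of $u_i$ gives
$\pred(u_i,\sigma)=\min_{v\in U}d_{G[F\cup U]}(v)\le\mu$. The deletions take linear
time with the bucket method of Matula and Beck~\cite{MB}, and $k$ is found by one
scan of the edges.
\end{proof}

Hence the heuristic values that~\cite[Table~1]{MW} reports as upper bounds are the
exact subdegeneracies, for the sets $F$ used there.

\section{Conclusions}

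For $3\le p\le n$ timeslots, the clique representation underestimates the diameter
of a connected search space by a worst-case factor of $(1/4+o(1))n$ if $p=3$ and
$(1/3+o(1))n$ if $p\ge4$. So the constant stated in~\cite{MW} can be improved, but
the linear loss is unavoidable. The subdegeneracy heuristic cannot be improved at
all.

The second-order term of $\rho(n,p)$ remains open. Also, we proved the
connectedness of our instances directly, and we have not determined the worst-case
factor among the instances that satisfy the subdegeneracy condition.

\end{document}
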